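\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nocompress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A Short Proof of the Boundary Condition\\ for Scheduling Malleable Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A malleable task has a workload, a deadline, and a limit on the number of machines it may use in one time slot. Wu and Loiseau proved that $n$ such tasks, with integer data and all available from the start, can meet their deadlines on $C$ identical machines exactly when a boundary condition holds. Their algorithm LDF then finds a schedule, in time $\mathcal{O}(n^2)$ if the deadlines and parallelism bounds are bounded by constants. We give a short, self-contained proof of the whole theorem. It rests on one property: a task with work before a slot that has an idle machine runs at full parallelism from that slot to its deadline. Pushing work as late as possible gives this property, and the property gives the recursion in the boundary condition. The same property serves as the invariant of LDF. The proof uses no network flows, linear programming or majorization.
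\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Many batch jobs in a computing cluster can change their number of machines while they run. In the model of \emph{malleable tasks} \cite{Jain,WL}, this number may vary freely up to a parallelism bound, and the total work stays the same. When all the bounds equal one, the model is classical preemptive scheduling.

The first question about the model is whether a set of tasks can meet its deadlines. The main theorem of Wu and Loiseau \cite[Theorem~1]{WL} answers it with a \emph{boundary condition} and an algorithm, LDF (Latest Deadline First). Their results on social welfare, machine minimization and weighted completion time build on this answer. Their proof follows the allocation through three procedures, using four properties, seven lemmas and three propositions. This paper gives a shorter one.

\subsection{Our Results}

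We keep unscheduled work in an extra slot $0$. A schedule is \emph{packed} if every task with work before a slot that has an idle machine runs at full parallelism from that slot to its deadline.

\smallskip\noindent\textbf{The boundary condition} (Section~\ref{sec:state}). The characterization follows from two lemmas, each with a proof of a few lines. The loads of a packed schedule obey the very recursion that defines the boundary condition (Lemma~\ref{lem:count}). A schedule whose work is as late as possible is packed (Lemma~\ref{lem:late}).

\smallskip\noindent\textbf{The algorithm} (Section~\ref{sec:alg}). The theorem also asserts that LDF itself finds a feasible schedule. With slot $0$, the last two procedures of LDF become one loop, and we show that this loop leaves the tasks packed. The running time is $\mathcal{O}(n^2)$ under the assumption of \cite{WL} that deadlines and parallelism bounds are bounded by constants. Without that assumption our bound is pseudo-polynomial.

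\subsection{Related Works}

Guo and Shen \cite{GS} gave a second proof of the feasibility characterization, by linear programming; see the account in \cite[Section~1.2]{WL}.

The shortest earlier route we know starts from Horn's network \cite{Horn}. The max-flow min-cut theorem and flow integrality give one inequality for each set of slots. See \cite[Lemma~8]{Bid} for sequential tasks, and Mo \emph{et al.} \cite{Mo} for a matrix version that allows parallelism bounds. To reach the boundary condition, one reduces arbitrary sets to initial intervals, reduces those to intervals that end at deadlines, and unrolls the recursion of \cite{WL}. Our proof needs neither the flow theorems nor these three steps. It also covers LDF, about which the flow argument says nothing.

Direct methods are known in nearby settings. For sequential tasks with a common release time there are Sahni's algorithm \cite{Sahni} and the feasibility condition of Dertouzos and Mok \cite{DM}. Nayyar \emph{et al.} \cite{Nayyar} treat a common deadline by splitting tasks into sequential ones and using majorization. Beaumont \emph{et al.} \cite{BBEM} schedule malleable tasks with given completion times in continuous time by water-filling.

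Several of our ingredients are borrowed. Moving a unit from a heavier column to a lighter one is the step in Krause's proof of the Gale--Ryser theorem \cite{Krause}, and it is used for malleable tasks in \cite{Jain,WL}. Our exchange of two units is the one that LDF performs. Wu and Loiseau impose a condition like packedness at certain threshold slots when they analyze a different, greedy algorithm \cite[Feature~2]{WL}. Statements (b) and (c) in Section~\ref{sec:alg} have counterparts in their Lemmas~3 and~6. Our contribution is the observation that packedness, required at every slot with an idle machine and with unscheduled work counted as earliest, carries the entire proof.

\section{Model and Problem Description}

There are $C$ identical machines and a set $\cS=\{T_1,\dots,T_n\}$ of tasks. Task $T_i$ has a workload of $D_i$ \emph{units}, a deadline $d_i$ and a parallelism bound $k_i$, all positive integers. Let $k=\max_i k_i$. Fix integers $0=\tau_0<\tau_1<\dots<\tau_L=d$ that include all the deadlines. They may include other values, as happens in \cite{WL} when $\cS$ is part of a larger task set. An interval $[a,b]$ is a set of integers, empty if $a>b$, and $x^+=\max\{x,0\}$.

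A \emph{schedule} distributes the $D_i$ units of each $T_i$ among the slots of $[0,d_i]$. We write $y_i(t)$ for the number of units of $T_i$ in slot $t$, and $W(t)=\sum_i y_i(t)$ for the load of that slot. We require
\[
y_i(t)\le k_i \quad\text{and}\quad W(t)\le C \qquad\text{for all } t\ge1 .
\]
Slot $0$ is unconstrained and holds the work that is not executed. A schedule therefore always exists, since all units can be put in slot $0$. A schedule is \emph{feasible} if $W(0)=0$.

A slot $t\in[1,d]$ is \emph{open} if $W(t)<C$ and \emph{full} otherwise. The units \emph{before} $t$ are those in $[0,t-1]$.

\section{Optimal Schedule}

We first characterize feasibility and then turn to LDF.

\subsection{Optimal Resource Utilization State}
\label{sec:state}

The following quantities are those of \cite[Definitions~1--3]{WL}.

\begin{definition}
Let $\lambda^C_0=0$, and for $m\in[1,L]$ let
\begin{align}
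\lambda_m&=\sum_i\min\bigl\{D_i,\ k_i(d_i-\tau_{L-m})^+\bigr\},\notag\\
\lambda^C_m&=\min\bigl\{\lambda_m,\ \lambda^C_{m-1}+C(\tau_{L-m+1}-\tau_{L-m})\bigr\}.\label{eq:rec}
\end{align}
The \emph{boundary condition} is
\begin{equation}\label{eq:bc}
\sum_i D_i-\lambda^C_{L-m}\le C\tau_m\qquad\text{for all } m\in[0,L-1].
\end{equation}
Given a schedule, let $A_m$ be its number of units in $[\tau_{L-m}+1,d]$. It is in the \emph{optimal resource utilization state} if $A_m=\lambda^C_m$ for all $m\in[0,L]$.
\end{definition}

\begin{definition}
A task $T_i$ is \emph{packed} if, whenever it has a unit before an open slot $p$, we have $y_i(t)=k_i$ for all $t\in[p,d_i]$. A schedule is packed if all its tasks are.
\end{definition}

\begin{lemma}\label{lem:count}
Every schedule has $A_m\le\lambda^C_m$ for all $m\in[0,L]$, with equality if the schedule is packed.
\end{lemma}

\begin{proof}
We have $A_0=0$. For $m\ge1$ let $B=[a,b]=[\tau_{L-m}+1,\tau_{L-m+1}]$. The constraints on a schedule give
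\begin{equation}\label{eq:A}
A_m\le\min\{\lambda_m,\ A_{m-1}+C|B|\}.
\end{equation}
By \eqref{eq:rec} and induction, it remains to show that a packed schedule has equality in \eqref{eq:A}.

If $a$ is open, each $T_i$ has either all its units in $[a,d]$ or $k_i$ units in every slot of $[a,d_i]$. Hence $A_m=\lambda_m$.

If $a$ is full, so is every later $p\in B$. Indeed, each task running at $a$ has a unit before $p$ and a deadline of at least $b$. Were $p$ open, each of them would have $y_i(p)=k_i\ge y_i(a)$, giving $W(p)\ge W(a)=C$. Hence $A_m=A_{m-1}+C|B|$.
\end{proof}

\begin{lemma}\label{lem:late}
A schedule that maximizes $\sum_t t\,W(t)$ is packed.
\end{lemma}

\begin{proof}
Otherwise there are a task $T_i$ and slots $s<p\le t\le d_i$ with $y_i(s)>0$, $p$ open and $y_i(t)<k_i$. Move a unit of $T_i$ from $s$ to $t$. If this overloads $t$, then $W(t)>C>W(p)$, so some $T_j$ has $y_j(p)<y_j(t)\le k_j$; move a unit of $T_j$ from $t$ to $p$. The result is a schedule, and the sum has grown by $t-s$ or by $p-s$, a contradiction.
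\end{proof}

\begin{proposition}\label{prop:iff}
$\cS$ has a feasible schedule if and only if the boundary condition holds. In that case every packed schedule is feasible.
\end{proposition}

\begin{proof}
For a feasible schedule, Lemma~\ref{lem:count} gives
\[
\sum_i D_i-\lambda^C_{L-m}\le\sum_i D_i-A_{L-m}=\sum_{t=1}^{\tau_m}W(t)\le C\tau_m .
\]
Conversely, assume \eqref{eq:bc}. There are finitely many schedules, so a packed one exists by Lemma~\ref{lem:late}. By Lemma~\ref{lem:count}, any packed schedule has
\[
W(0)=\sum_i D_i-A_L=\sum_i D_i-\lambda^C_L ,
\]
and this is at most $0$ by the case $m=0$ of \eqref{eq:bc}.
\end{proof}

\subsection{Scheduling Algorithm}
\label{sec:alg}

It remains to show that the output of LDF is packed. We state the algorithm one exchange at a time. The pseudocode of \cite{WL} makes the same exchanges in batches, as the Appendix verifies.

\medskip\noindent\textbf{LDF($\cS$).} Put all units in slot $0$. Take the tasks in non-increasing order of deadline, and handle each $T_i$ in two steps.

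\smallskip\noindent\emph{Step 1.} For $q=d_i,d_i-1,\dots,1$, move $\min\{k_i,\,y_i(0),\,C-W(q)\}$ units of $T_i$ from slot $0$ to slot $q$.

\smallskip\noindent\emph{Step 2.} In the current schedule, let
\begin{itemize}
\item $s$ be the first slot of $[0,d_i]$ with $y_i(s)>0$;
\item $p$ be the last open slot of $[1,d_i]$, or $0$ if there is none;
\item $t$ be the last slot of $[1,d_i]$ with $y_i(t)<k_i$, or $0$ if there is none.
\end{itemize}
While $s<p<t$, make an \emph{exchange}: choose any $T_j$ with $y_j(t)>y_j(p)$, move a unit of $T_j$ from $t$ to $p$, move a unit of $T_i$ from $s$ to $t$, and update $s,p,t$.

\medskip
The task $T_j$ exists because $t$ is full and $p$ is open. Both steps respect the constraints on a schedule.

\begin{proposition}\label{prop:ldf}
LDF($\cS$) ends with a packed schedule after at most $\sum_i D_i$ exchanges.
\end{proposition}

\begin{proof}
Call the tasks handled before $T_i$ \emph{old}, and assume inductively that they are packed when the turn of $T_i$ begins. We claim that the following hold at each test of the loop in Step~2:
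\begin{enumerate}
\item[(a)] the old tasks are packed;
\item[(b)] $y_i(q)=k_i$ at every open slot $q$ with $s<q\le d_i$.
\end{enumerate}
Old tasks have deadlines of at least $d_i$. So if $p\ge1$, then (a) and (b) show that every task $T_j$ handled so far, $T_i$ included, satisfies
\begin{equation}\label{eq:key}
T_j\text{ has a unit before }p\ \Longrightarrow\ y_j(p)=k_j .
\end{equation}
The other tasks are still in slot $0$. Thus $W(q)\le W(p)<C$ for all $q\in[1,p]$, and (a) and (b) imply that
\begin{enumerate}
\item[(c)] the open slots of $[1,d_i]$ are exactly those of $[1,p]$.
\end{enumerate}

\emph{After Step 1.} This step opens no slot and moves no old task, so (a) holds. A slot $q$ as in (b) stayed open, and some unit of $T_i$ ended up before it. The minimum taken at $q$ was therefore neither $C-W(q)$ nor $y_i(0)$, so it was $k_i$.

\emph{After an exchange.} Only slot $s<p$ loses load, so by (c) no full slot becomes open. Since $y_j(p)<y_j(t)\le k_j$, \eqref{eq:key} shows that $T_j$ has no unit before $p$; in particular $j\ne i$. Afterwards $T_j$ still has no unit before any open slot $q\le p$. All other open slots lie beyond $d_i$, and the exchange takes place within $[0,d_i]$. Hence (a) persists. So does (b), because $T_i$ loses a unit only at $s$, and $s$ does not decrease.

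\emph{At the end.} As $p$ never increases, each exchange lowers the number of units of $T_i$ before $p$. The loop thus stops after at most $D_i$ exchanges. At that point let $q$ be open with $s<q\le d_i$. Then $s<q\le p$, so $t\le p$. We have $y_i=k_i$ on $[p+1,d_i]$ by the definition of $t$, and on $[q,p]$ by (b) and (c). So $T_i$ is packed, and with (a) this completes the induction.
\end{proof}

We can now conclude the theorem of Wu and Loiseau.

\begin{theorem}
A set $\cS$ of $n$ tasks has a feasible schedule on $C$ machines if and only if the boundary condition holds. In that case LDF($\cS$) produces a feasible schedule in the optimal resource utilization state. Its running time is $\mathcal{O}\bigl((n+d)\sum_i D_i\bigr)$, which is then $\mathcal{O}(n^2)$ if $d$ and $k$ are bounded by constants.
\end{theorem}

\begin{proof}
The equivalence is Proposition~\ref{prop:iff}. The output of LDF is packed by Proposition~\ref{prop:ldf}, so it is feasible by Proposition~\ref{prop:iff} and in the optimal state by Lemma~\ref{lem:count}.

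Keep the loads $W(t)$ in an array. Sorting costs $\mathcal{O}(n\log n)$, Step~1 and the first loop test cost $\mathcal{O}(d)$ per task, and each exchange costs $\mathcal{O}(n+d)$. Finally, $n\le\sum_i D_i\le kdn$ for a feasible set.
\end{proof}

\noindent\textbf{Remarks.} Sufficiency used only the case $m=0$ of \eqref{eq:bc}, so the boundary condition is equivalent to the single equation $\lambda^C_L=\sum_i D_i$. Also, Proposition~\ref{prop:ldf} does not assume the boundary condition. By Lemma~\ref{lem:count}, LDF as stated here therefore executes the largest possible number of units, $\lambda^C_L$, even when $\cS$ has no feasible schedule.

\section{Conclusion}

The recursion in the boundary condition describes a packed schedule. Its two branches correspond to whether the slot that follows a deadline is open or full. One exchange shows that packed schedules exist, and LDF reaches one by making such exchanges in a particular order.

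\appendix[Agreement with the Original Pseudocode]

In \cite{WL}, task $T_i$ is handled by Allocate-B($i$), which calls three procedures. The first, Fully-Utilize, is our Step~1, and the unallocated workload $\Omega$ is our $y_i(0)$.

The other two, Fully-Allocate and AllocateRLM, each scan the slots $t=d_i,d_i-1,\dots,p_0+1$. Here $p_0$, called $t_1$ or $t_2$ in \cite{WL}, is the last open slot of $[1,d_i]$ when the scan starts. If there is none, nothing is moved. At slot $t$, which is full, the scan calls Routine. This repeatedly finds the last open slot $t'<t$ and moves from $t$ to $t'$ a unit of some $T_j$ with $y_j(t)>y_j(t')$. With $r=C-W(t)$ the number of units moved so far, Routine stops as soon as
\begin{enumerate}
\item[(i)] $r=k_i-y_i(t)$, or
\item[(ii)] there is no slot $t'$, or
\item[(iii)] $r\ge y_i(0)$ in the first scan, or $r\ge\sum_{u=1}^{t'-1}y_i(u)$ in the second.
\end{enumerate}
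(The second scan also caps $r$ at $\sum_{u=1}^{t-1}y_i(u)$, which these rules make redundant.) Then $r$ units of $T_i$ move to $t$. They come from slot $0$ in the first scan, and they are the earliest executed units of $T_i$ in the second. A scan is abandoned early only for reason (ii) or (iii).

The original thus makes the first halves of several exchanges with the same $t$, and then all their second halves. We check, by induction on the exchanges of Step~2, that this delay changes nothing.

\smallskip\noindent\emph{The same slot $t$.} An exchange can fill only the slot $p$, where $y_i(p)=k_i$, and $T_i$ loses units only before $p$. By (c), every slot of $[p+1,d_i]$ with $y_i<k_i$ therefore lies after $p_0$, in the range of the scan. The scan meets these slots latest first. Rule (i) applies exactly when Step~2 has raised $y_i(t)$ to $k_i$.

\smallskip\noindent\emph{The same slot $p$ and the same choices of $T_j$.} Before slot $t$, the two versions differ only in the $r$ delayed units of $T_i$. These lie before the slot $p$ of the latest exchange. By (c), they are in slot $0$ or in slots that were open when Routine was called and have gained no load since. Such slots are open in both versions, so $t'=p$. Whenever $s<p$, both versions have $y_i(p)=k_i$, so neither can choose $j=i$. All other tasks are placed identically.

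\smallskip\noindent\emph{The same end.} Rule (ii) says that $p=0$. In the first scan, rule (iii) says that $s\ge1$, so this scan makes exactly the exchanges with $s=0$. If it ends with $s=0$, then Step~2 has $p=0$ or $t\le p$, and neither version moves anything more. Otherwise rule (iii) in the second scan says that $s\ge p$, so this scan makes exactly the remaining exchanges.

\smallskip
Hence the two versions return the same schedule when they break ties in the same way.

\end{document}
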